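# Linear Bandits Need Nearly Inner Product Spaces, with an Application to Constrained Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit optimal transport is a linear bandit whose objective is not an inner product, and it can still be learned at a polynomial rate. This has raised the question of whether linearity alone is responsible. We show that it is not, and we identify the geometry which is. In a Banach space, polynomial decay of the Kolmogorov widths of the parameter set always guarantees regret $\mathcal O(T^{1-c})$, for some $c>0$, if and only if all $n$-dimensional subspaces are within distortion $n^{o(1)}$ of Euclidean space. Every other space, including $L^p$ for each $p\neq2$, contains a problem with polynomially decaying widths and regret at least $T/(\log T)^{C}$. This is the worst possible behaviour, up to the power of the logarithm. The same lower bound holds for Lipschitz costs in a fixed dimension when actions are probability measures. It holds even for optimal transport with side constraints, on an action set where entropic regularisation converges at a linear rate.

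## 1 Introduction

A stochastic linear bandit is specified by a real Banach space $X$, a bounded parameter set $\Theta\subset X$, and a bounded action set $\mathbb A\subset X^*$. At time $t$, the agent chooses $a_t\in\mathbb A$ and observes $C_t=\langle\theta|a_t\rangle+\xi_t$. Here $\theta\in\Theta$ is unknown, $\langle\cdot|\cdot\rangle$ is the duality pairing, and the $\xi_t$ are independent standard Gaussians. The difficulty of the problem is measured by the minimax regret

$$
\mathscr R_T(\Theta,\mathbb A):=\inf_{\text{algorithms}}\ \sup_{\theta\in\Theta}\ \mathbb E\sum_{t=1}^T\Big(\langle\theta|a_t\rangle-\inf_{a\in\mathbb A}\langle\theta|a\rangle\Big).
$$

We say that the regret is *polynomial* if it is $\mathcal O(T^{1-c})$ for some $c>0$.

When $X$ is a Hilbert space, least-squares methods turn good finite-dimensional approximations into polynomial regret (Abbasi-Yadkori et al., 2011; Valko et al., 2013). When actions are point evaluations, the regret is polynomial on every Hölder class (Liu et al., 2021; Singh, 2021). For general classes, Chen et al. (2024) and Hanneke and Wang (2025, 2026) characterise when learning is possible at all. Their criteria do not separate polynomial from logarithmic rates.

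Croissant (2026) drew attention to problems in which $\theta$ is a cost function and $a$ is a measure. For the Kantorovich optimal transport problem, that work gives a regret bound $\tilde{\mathcal O}(T^{(q+4)/(2q+4)})$ when $n$ basis functions approximate the cost to within $n^{-q/2}$. The method uses entropic regularisation to keep actions in $L^2$. The paper closes by asking whether linearity suffices for such rates, and whether entropic regularisation is a universal tool for bilinear problems over measures. Both are instances of one question:

> *In which spaces does a polynomial rate of approximation imply polynomial regret?*

### 1.1 Contributions

We answer this question for every Banach space, through three results.

**1)** The implication holds exactly in the *nearly Hilbertian* spaces, those of type $2-\varepsilon$ and cotype $2+\varepsilon$ for all $\varepsilon>0$ (Theorem 4.1 and Corollary 4.2). In these spaces the exponent above is attained up to an arbitrarily small loss. In all others, the regret can be as large as $T/(\log T)^C$. We also locate the critical approximation rate of any space within a factor of $8$.

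**2)** The failure occurs for standard cost classes (Theorem 5.1). For Lipschitz costs in dimension $d\ge9$, some compact convex set of probability measures has regret $T^{1-o(1)}$. Once $d$ exceeds an absolute constant, reaching average regret $\varepsilon$ can take $\exp(\varepsilon^{-c})$ rounds. A uniform $L^2$ bound on the densities of the actions restores polynomial regret on all Hölder classes, and an $L^r$ bound with $r<2$ does not. It follows that entropic regularisation is not universal (Corollary 5.2).

**3)** All lower bounds come from an explicit multi-scale factorisation of the $K\times K$ identity matrix through $L^r$, $r<2$, whose overhead is only polylogarithmic in $K$ (Theorem 3.2).

### 1.2 Organisation

Section 2 gives the definitions and discusses the closest earlier work. Section 3 constructs the factorisation. Section 4 applies it to Banach spaces, and Section 5 to Hölder costs and transport. Appendices A, B and C contain the deferred proofs of these three sections.

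## 2 Preliminaries

### 2.1 Regular problems

The Kolmogorov width of $\Theta\subset X$ is

$$
d_n(\Theta):=\inf_{\dim V\le n}\ \sup_{\theta\in\Theta}\ \inf_{v\in V}\|\theta-v\|,
$$

where $V$ ranges over linear subspaces of $X$. For $\gamma>0$, we call a problem $(\Theta,\mathbb A)$ *$\gamma$-regular* if $d_n(\Theta)=\mathcal O(n^{-\gamma})$. This is the Banach space form of the basis decay condition of Croissant (2026), with $q=2\gamma$. Nothing is asked of $\mathbb A$ beyond boundedness.

Throughout, $C$ denotes a constant which may change between occurrences. It never depends on $T$ or on the size of a construction.

### 2.2 Distance to a Hilbert space

Let $X$ be infinite-dimensional. Let $p_X\in[1,2]$ be the supremum of its Rademacher types and $q_X\in[2,\infty]$ the infimum of its cotypes, and set

$$
\beta(X):=\max\Big\{\frac1{p_X}-\frac12,\ \frac12-\frac1{q_X}\Big\}.
$$

Let $\bar\beta(X)$ be the infimum of the exponents $t$ such that, for some $C$, every finite-dimensional $E\subset X$ carries a Euclidean norm with $\|x\|\le|x|\le C(\dim E)^t\|x\|$. We use three classical facts.

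* **(F1)** For $p\in\{p_X,q_X\}$ and every $n$, the space $X$ has a subspace $2$-isomorphic to $\ell_p^n$ (Maurey and Pisier, 1976).
* **(F2)** If $X$ has type $p$ and cotype $q$, its $n$-dimensional subspaces are $Cn^{1/p-1/q}$-isomorphic to $\ell_2^n$ (König et al., 1980). By John's theorem, they are always $\sqrt n$-isomorphic to $\ell_2^n$.
* **(F3)** The $n$-dimensional subspaces of $L^p$ are $n^{|1/p-1/2|}$-isomorphic to $\ell_2^n$ (Lewis, 1978).

Hence $\beta(X)\le\bar\beta(X)\le2\beta(X)$, and both quantities equal $|1/p-1/2|$ for $L^p$. We call $X$ *nearly Hilbertian* when they vanish.

### 2.3 Closest earlier work

Du et al. (2020) and Lattimore et al. (2020) show that uniform approximation by linear features does not prevent exponential sample complexity. They use the fact that the unit vectors of $\ell_\infty^K$ lie within $\mathcal O(\sqrt{\log(K)/n})$ of an $n$-dimensional subspace. After rescaling, this yields hard regular problems in spaces containing the $\ell_\infty^K$ uniformly, with a parameter set designed for the purpose.

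That argument does not reach $L^p$ for $p<\infty$, where the errors in the $K$ coordinates accumulate. Nor does it apply to a prescribed smoothness class, in which the approximation error must itself be smooth.

In functional analysis, Bourgain (1992) showed that the uniform approximation property of $L^p$, $p\ne2$, admits no polynomial estimate. Our construction shares with his the use of translation-invariant objects on $\mathbb F_2^N$, but does not use his theorem.

## 3 Design of the Hard Instances

Our aim is to hide $K$ unrelated arms inside a regular problem while shrinking their gaps by only a power of $\log K$. There are three ingredients.

**1)** The identity matrix is a telescoping sum of powers of the collision probability of a hash function. Successive terms will live at successively finer scales.

**2)** A term is small in $L^r$, $r<2$, if a short description of the input nearly determines a constant fraction of any seed causing a collision.

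**3)** There are hash functions with this property which compress exponentially.

In this section, $r\in[1,2)$ is fixed, $\beta:=1/r-1/2$, and finite sets carry the uniform probability measure.

### 3.1 Multi-scale decompositions of the identity

**Definition 3.1.** A real matrix $P$ has an *$(M,G)$-factorisation* if there are a set $\Omega$, whose cardinality is a power of two not exceeding $M$, and functions $f_x,g_y:\Omega\to\mathbb R$ such that

$$
P(x,y)=\mathbb E_\Omega[f_xg_y],\qquad\|f_x\|_r\le1,\qquad\|g_y\|_\infty\le G .
$$

A *$\gamma$-decomposition of $I_K$ with overhead $\Lambda$* is an identity $I_K=\sum_{j=1}^JP_j$ with $J\le\Lambda$, in which each $P_j$ has an $(M_j,\Lambda M_j^{-\gamma})$-factorisation for some $M_j$.

We may always take $M_j$ to be the cardinality of the underlying set $\Omega_j$. A decomposition remains valid if $K$ or $\gamma$ is decreased, or if $\Lambda$ is increased.

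**Theorem 3.2.** *The following hold for all large $K$.*

*(i) If $0<\gamma<\beta/4$, then $I_K$ has a $\gamma$-decomposition with overhead $K^{C/\log\log K}$.*

*(ii) There is $\gamma_0(\beta)\in(0,\beta/4)$, independent of $K$, such that $I_K$ has a $\gamma_0(\beta)$-decomposition with overhead $(\log K)^C$.*

*Proof.* The ingredients are stated in the rest of this section and assembled in Appendix A.5. ∎

### 3.2 From hash functions to decompositions

A *hash* is a family of linear maps $H_s:\mathbb F_2^N\to\mathbb F_2^{N'}$, indexed by seeds $s\in\mathbb F_2^b$. The dependence on $s$ is arbitrary. Its collision probability is $h(z):=\mathbb P_s(H_sz=0)$. We identify a function of $z\in\mathbb F_2^N$ with the matrix obtained by substituting $z=x+y$.

The first lemma passes from one scale to all scales. Telescoping across scales is familiar from the approximation problem (Davie, 1973).

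**Lemma 3.3.** *Let $0<\gamma\le1/4$, and let $H$ be a hash with $N'\le b$ and $2^b\ge\max\{N,4/\gamma\}$. Suppose that, for some $M\ge2$ and every $i\le N$, the function $\mathbf 1\{z_i=1\}h(z)$ has an $(M,M^{-\gamma})$-factorisation. Then $I_{2^N}$ has a $\gamma$-decomposition with overhead $2^{4b}$.*

To produce these factorisations, fix two small parameters: $\delta=1/D$, where $D\ge2$ is a power of two, and $\eta>0$. Fix also a positive integer $u_0$ such that $t+1\le2^{\eta t}$ for all $t\ge u_0$.

**Definition 3.4.** A *cell* is a set $E=\{(s,z):L_sz=\tau\}$, where the $L_s$ are linear maps over $\mathbb F_2$ and $\tau$ is a fixed vector. For $W\subset\{1,\dots,b\}$, write $s=(v,w)$, where $w$ consists of the coordinates in $W$.

The cell $E$ is *pinned on $W$* if there are linear maps $\Gamma_v:\mathbb F_2^N\to\mathbb F_2^\ell$, with $\ell\le(1+\delta)|W|$, such that each set

$$
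B(v,m):=\{w:\ ((v,w),z)\in E\text{ for some }z\text{ with }\Gamma_vz=m\}
$$

has at most $2^{\delta|W|}$ elements. Its *residual rank* is $\max_s\dim L_s(\ker\Gamma_v)$.

It is essential that $\Gamma_v$ does not depend on $w$. A cell contained in a pinned cell is pinned on the same set.

**Lemma 3.5.** *If $E$ is pinned on $W$ with residual rank at most $k$, then $z\mapsto\mathbb P_s((s,z)\in E)$ has a $(2^{b+\ell+k},\,2^{-(\beta-2\delta)|W|})$-factorisation.*

This is the step which exploits $r<2$. It is a finite-field relative of the mechanism behind Fefferman's (1971) counterexample for the ball multiplier. The two lemmata are proved in Appendices A.1 and A.2.

### 3.3 Traceable hashes

We now need hashes whose collisions lie in few pinned cells. The following property guarantees this and is stable under composition. As in the soundness analysis of the sum-check protocol (Lund et al., 1992), it follows a single non-zero coordinate through a computation.

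**Definition 3.6.** A hash is *$\lambda$-traceable* if, for each $i\le N$, the set $\{(s,z):z_i=1\}$ can be partitioned into at most $2^{\eta b}$ cells with the following properties. Each cell is defined by $z_i=1$ and at most $b$ further equations. Each cell is either

* *live*, meaning that some fixed coordinate of $H_sz$ equals $1$ throughout the cell, or
* pinned on a set of size at least $\lambda b$.

Our first example compresses by an unbounded factor. It uses the induced matchings of the hypercube, in the spirit of Ruzsa and Szemerédi (1978) and of interference alignment (Cadambe and Jafar, 2008).

**Lemma 3.7 (cube hash).** *Let $k,u$ be integers with $2^{k-1}\ge D$ and $u\ge\max\{k,u_0\}$. There is a $\frac12$-traceable hash with $b=N'=2^ku$ and $N=\delta kb/2$. Moreover, each cell $\{z_i=1,\ H_sz=0\}$ is pinned on a set of size $b/2$, with residual rank at most $b/2$.*

*Proof.* Let $\mathbb F$ be the field with $2^u$ elements, and fix distinct points $\zeta_p\in\mathbb F$ for $p\in\{0,1\}^k$. Read the input as $k$ polynomials $Z_1,\dots,Z_k$ over $\mathbb F$ of degree less than $\delta2^{k-1}$. Read the seed as $(s_p)\in\mathbb F^{\{0,1\}^k}$, and set

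$$
(H_sz)_p:=\sum_{j:\,p_j=1}Z_j(\zeta_p)\,s_{p-e_j}.
$$

Suppose the bit $z_i$ belongs to $Z_l$. Let $W$ consist of the bits of the entries $s_p$ with $p_l=0$. For each $p$ with $p_l=1$,

$$
(H_sz)_p=Z_l(\zeta_p)\,s_{p-e_l}+\sum_{j\ne l:\,p_j=1}Z_j(\zeta_p)\,s_{p-e_j}.
$$

The last sum involves only seed entries outside $W$. Let $\Gamma_vz$ consist of $Z_l$ and these $2^{k-1}$ sums, so that $\ell=(1+\delta)|W|$.

If $z_i=1$ and $H_sz=0$, then $Z_l\neq0$, and $\Gamma_vz$ determines $s_{p-e_l}$ unless $\zeta_p$ is a root of $Z_l$. There are fewer than $\delta2^{k-1}$ roots, so at most $2^{\delta|W|}$ values of $w$ remain. On $\ker\Gamma_v$, the bit $z_i$ and all outputs with $p_l=1$ vanish. This bounds the residual rank.

Finally, split the rest of $\{z_i=1\}$ according to the first non-zero bit of the output. This gives $b$ live cells, and $b+1\le2^{\eta b}$. ∎

Composing many hashes directly would destroy traceability, since a collision in a single layer pins only a small part of the seed. The remedy resembles rewinding in interactive coding (Schulman, 1996). A layer which fails is tried again with fresh seed bits, and the failed bits are never used afterwards.

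**Lemma 3.8 (retrying).** *Let $H^1,\dots,H^J$ be $\lambda$-traceable hashes which can be composed in this order, with seed lengths $b_j\ge1$. Let $B_0\ge\sum_jb_j$ and $B_1\ge1$ be integers, and put*

$$
\mathcal N:=\Big\{\mathbf n\in\mathbb Z_{\ge0}^J:\ \sum_jn_jb_j\le B_1\Big\}.
$$

*There is a $\frac{\lambda B_1}{B_0+B_1}$-traceable hash with seed length $B_0+B_1$, the input length of $H^1$, and $|\mathcal N|$ times the output length of $H^J$.*

Applying this lemma at two levels, and finishing with the cube hash, gives exponential compression.

**Proposition 3.9.** *There are $\lambda,\kappa'>0$, depending on $\delta$ but not on $\eta$, with the following property. For every large power of two $\phi$, there is a $\lambda$-traceable hash with*

$$
b=\kappa'u_0\phi,\qquad N=2^\phi u_0\le2^b,\qquad N'\le b.
$$

These two results are proved in Appendices A.3 and A.4.

## 4 Regret Bounds in Banach Spaces

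We can now state the main result.

**Theorem 4.1.** *Let $X$ be an infinite-dimensional Banach space and let $\gamma>0$.*

*(a) Every $\gamma$-regular problem in $X$ has $\mathscr R_T=\mathcal O(T/(\log T)^{\gamma/2})$. If $\gamma>\bar\beta(X)$, it also has*

$$
\mathscr R_T=\mathcal O\Big(T^{\frac{\gamma'+2}{2\gamma'+2}}\Big)\quad\text{for every }0<\gamma'<\gamma-\bar\beta(X).
$$

*(b) If $\gamma<\beta(X)/4$, some $\gamma$-regular problem in $X$ has $\mathscr R_T\ge T^{1-C/\log\log T}$ for all large $T$.*

*(c) If $\beta(X)>0$ and $\gamma\le\gamma_0(\beta(X))$, some $\gamma$-regular problem in $X$ has $\mathscr R_T\ge T/(\log T)^C$ for all large $T$.*

*Proof.* For (a), each scale is given a Euclidean norm and phased elimination is run in the resulting Hilbert space. For (b) and (c), the factors of Theorem 3.2 are placed in the copies of $\ell_p^n$ supplied by (F1). The details are in Appendix B. ∎

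The hard problems in (b) and (c) do not depend on the horizon. Since $\bar\beta\le2\beta$, parts (a) and (b) locate the critical value of $\gamma$ within a factor of $8$, and within a factor of $4$ in $L^p$. They also answer the question of Section 1.

**Corollary 4.2.** *For an infinite-dimensional Banach space $X$, the following are equivalent.*

1. *For every $\gamma>0$, every $\gamma$-regular problem in $X$ has polynomial regret.*
2. *The space $X$ is nearly Hilbertian.*

*In particular, $L^p$ has the first property only for $p=2$.*

## 5 Hölder Costs and Constrained Transport

Let $\mathbb T^d$ be the torus, $\varrho$ its uniform measure, and $\Theta_\alpha$ the unit ball of the Hölder space $\mathcal C^\alpha(\mathbb T^d)$, where $\alpha=1$ means Lipschitz. Actions are probability measures, and $\langle c|\pi\rangle=\int c\,\mathrm d\pi$. Let $\mathscr P_1$ be the set of all probability measures on $\mathbb T^d$. For $r\in(1,2]$, let $\mathscr P_r$ be the set of those with $\|\mathrm d\pi/\mathrm d\varrho\|_{L^r}\le3$.

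**Theorem 5.1.** *Let $\alpha>0$, $r\in[1,2]$ and $\beta=1/r-1/2$.*

*(a) If $\alpha/d>\beta$, then $\mathscr R_T(\Theta_\alpha,\mathbb A)$ is polynomial for every $\mathbb A\subset\mathscr P_r$.*

*(b) If $\alpha/d<\beta/4$, some weakly compact convex $\mathbb A\subset\mathscr P_r$ has $\mathscr R_T(\Theta_\alpha,\mathbb A)\ge T^{1-C/\log\log T}$ for all large $T$.*

*(c) If $r<2$ and $\alpha/d\le\gamma_0(\beta)$, some such $\mathbb A$ has $\mathscr R_T(\Theta_\alpha,\mathbb A)\ge T/(\log T)^C$ for all large $T$.*

*Proof.* The functions $g_y$ of Theorem 3.2 become the heights of smooth bumps, and the functions $f_x$ become densities. See Appendix C. ∎

Thus $r=2$ is exactly the integrability at which all Hölder classes become polynomially learnable. The consequence for entropic regularisation is immediate. Let $\Pi(\varrho,\varrho)$ be the set of couplings of two uniform measures, and let $\mathscr H$ denote relative entropy.

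**Corollary 5.2.** *Let $\alpha<d/8$. There is a weakly compact convex set $\mathbb A\subset\Pi(\varrho,\varrho)$ such that, for every continuous cost $c$ and every $\varepsilon>0$,*

$$
0\le\inf_{\pi\in\mathbb A}\big\{\langle c|\pi\rangle+\varepsilon\mathscr H(\pi|\varrho\otimes\varrho)\big\}-\inf_{\pi\in\mathbb A}\langle c|\pi\rangle\le C\varepsilon,
$$

*and yet the regret over the unit ball of $\mathcal C^\alpha(\mathbb T^d\times\mathbb T^d)$ is at least $T^{1-C/\log\log T}$ for large $T$. If $\alpha/d$ is below an absolute constant, $\mathbb A$ can be chosen so that the regret is at least $T/(\log T)^C$.*

*Proof.* For the first claim, choose $r>1$ with $\alpha/d<(1/r-1/2)/4$. For the second, take $r=3/2$. Apply Theorem 5.1, and replace each action $\pi$ by the law of $(U,U+Z)$, where $U\sim\varrho$ and $Z\sim\pi$ are independent. Replace each cost $c$ by $(x,y)\mapsto c(y-x)$.

This preserves pairings, convexity, compactness and the $L^r$ norms of densities. It changes Hölder norms by at most a constant factor, which we absorb into the gaps $\varepsilon_n$ of Appendix C. Finally, if a probability density $\sigma$ has $\|\sigma\|_r\le3$, Jensen's inequality gives

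$$
\int\sigma\log\sigma\le\frac1{r-1}\log\int\sigma^r\le\frac{r\log3}{r-1}.\qquad∎
$$

By contrast, the regret on the full set $\Pi(\varrho,\varrho)$ is polynomial for every $\alpha>0$. Couplings whose densities are constant on the cells of a grid of mesh $1/n$ form an exactly linear bandit in dimension $n^{2d}$. Restricting to them loses $\mathcal O(n^{-\min\{\alpha,1\}})$ per round. Side constraints can remove precisely this freedom to coarsen an action.

## 6 Conclusion

Linearity turns polynomial approximation into polynomial regret exactly when the ambient space is nearly Hilbertian. In any other space, a regular linear problem can require exponentially many rounds. The tractability of bandit optimal transport rests on a further property of its action set, namely that couplings can be smoothed without leaving the set. Fast convergence of entropic regularisation does not substitute for this property.

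Two quantitative questions remain open. We have not determined the critical value of $\gamma$ inside the interval $[\beta(X)/4,\bar\beta(X)]$. For Hölder costs and arbitrary measures, this is the range $d/8\le\alpha\le d/2$. Our constant $\gamma_0$ is also small, and we do not know whether the logarithmic rate persists up to the critical value.

## Appendix A. Complements to the Design of the Hard Instances

We use two rules for factorisations.

* *Products.* The entrywise product of matrices with $(M,G)$- and $(M',G')$-factorisations has an $(MM',GG')$-factorisation. Take tensor products on $\Omega\times\Omega'$.
* *Sums.* Let $R$ be a power of two. A signed sum of at most $R$ matrices with $(M,G)$-factorisations has an $(RM,RG)$-factorisation. Add zero matrices to reach $R$ terms, and add dummy coordinates to make the sets equally large. Then take their disjoint union and multiply each $g_y$ by $\pm R$.

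### A.1 Proof of Lemma 3.3

Put $S:=2^b$, $K:=2^N$, $t^*:=\lceil2N/\gamma\rceil$ and $h_i(z):=\mathbf 1\{z_i=1\}h(z)$. We have

$$
\mathbf 1\{z=0\}=h-\sum_{t=1}^{t^*-1}(1-h)h^t-\big(h^{t^*}-\mathbf 1\{z=0\}\big).\tag{1}
$$

There are $t^*+1\le4N/\gamma\le S^2$ terms. We check that each has an $(M',S^4M'^{-\gamma})$-factorisation for some $M'$.

*The first term.* On the set of pairs $(s,m)\in\mathbb F_2^b\times\mathbb F_2^{N'}$, take $f_x=\mathbf 1\{m=H_sx\}$ and $g_y=2^{N'}\mathbf 1\{m=H_sy\}$. This is an $(S^2,S)$-factorisation of $h$, which suffices.

*The middle terms.* Let $z^{\le i}$ be $z$ with all coordinates after the $i$-th set to zero, and put

$$
\Delta_i(z):=h(z^{\le i-1})-h(z^{\le i}).
$$

By the previous paragraph and the sum rule, $\Delta_i$ has a $(2S^2,2S)$-factorisation. Moreover, $\sum_i\Delta_i=1-h$, and $\Delta_i(z)=0$ unless $z_i=1$. Therefore

$$
(1-h)h^t=\sum_{i=1}^N\Delta_i\,h_i^t .
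$$

Since $N\le S$, the two rules give an $(S^4M^t,S^3M^{-\gamma t})$-factorisation. This suffices because $4\gamma\le1$.

*The last term.* The hypothesis implies $h_i\le M^{-\gamma}$ pointwise, so $h(z)\le M^{-\gamma}$ for $z\ne0$. The last term $P$ of (1) vanishes at $z=0$, and so its entries are at most $M^{-\gamma t^*}\le K^{-2}$ in absolute value. On $\Omega=\mathbb F_2^N$, take $f_x=\mathbf 1_{\{x\}}$ and $g_y=KP(\cdot,y)$. This is a $(K,K^{-1})$-factorisation. ∎

### A.2 Proof of Lemma 3.5

For each $s=(v,w)$, choose a linear map $\Pi_s$ into $\mathbb F_2^k$ which is injective on $L_s(\ker\Gamma_v)$. Let $\Omega$ be the set of

$$
(v,m,\omega,\omega')\in\mathbb F_2^{b-|W|}\times\mathbb F_2^\ell\times\mathbb F_2^{|W|}\times\mathbb F_2^k .
$$

With $s=(v,w)$ inside the sums, define

$$
f_x:=2^{\ell/r}\,\mathbf 1\{m=\Gamma_vx\}\ 2^{-|W|/2}\sum_{w}(-1)^{\omega\cdot w+\omega'\cdot\Pi_sL_sx},
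$$

$$
g_y:=2^{\ell(1-1/r)}\ 2^{-|W|/2}\sum_{w\in B(v,\,m+\Gamma_vy)}(-1)^{\omega\cdot w+\omega'\cdot\Pi_s(L_sy+\tau)}.
$$

For fixed $v$, the normalised sum in $f_x$ has $L^2$ norm $1$ in $(\omega,\omega')$, and hence $L^r$ norm at most $1$. The indicator has probability $2^{-\ell}$. Thus $\|f_x\|_r\le1$. Since $E$ is pinned,

$$
\log_2\|g_y\|_\infty\le\Big[(1+\delta)\Big(1-\frac1r\Big)-\frac12+\delta\Big]|W|\le-(\beta-2\delta)|W|.
$$

With $z=x+y$, orthogonality of characters gives

$$
\mathbb E_\Omega[f_xg_y]=\mathbb P_s\big(w\in B(v,\Gamma_vz)\ \text{ and }\ \Pi_s(L_sz+\tau)=0\big).
$$

Both conditions hold if $(s,z)\in E$. Conversely, the first condition provides $z'$ with $\Gamma_vz'=\Gamma_vz$ and $L_sz'=\tau$. Then $L_sz+\tau=L_s(z+z')$ lies in $L_s(\ker\Gamma_v)$, so the second condition forces $L_sz=\tau$. ∎

### A.3 Proof of Lemma 3.8

*The hash.* For $\mathbf n\in\mathcal N$, read the seed from left to right. Discard $n_1$ blocks of length $b_1$, and use the next such block as the seed of $H^1$. Then discard $n_2$ blocks of length $b_2$, use the next as the seed of $H^2$, and so on. This reads at most $B_0+B_1$ bits. The new hash concatenates, over all $\mathbf n\in\mathcal N$, the outputs of the resulting compositions.

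*The partition.* Given $(s,z)$ with $z_i=1$, run the following procedure. It maintains a layer $j$, an input for $H^j$, and a marked coordinate of that input which equals $1$. Initially, these are $1$, $z$ and $i$.

An *attempt* reads the next $b_j$ seed bits. It then finds the cell containing this block and the current input, in the partition of $H^j$ for the marked coordinate.

* If the cell is live, accept the block. Apply $H^j$ with this seed, mark the output coordinate given by the cell, and move to layer $j+1$.
* Otherwise the cell is pinned. Discard the block and change nothing else.

Stop when layer $J$ is accepted, or when the discarded length exceeds $B_1$. An attempt begins only when the discarded length is at most $B_1$, so at most $B_0+B_1$ bits are read.

Partition the pairs $(s,z)$ by the sequence of cells found. An attempt reading $b_j$ bits has at most $2^{\eta b_j}$ outcomes. By induction on the number of unread bits, there are at most $2^{\eta(B_0+B_1)}$ sequences.

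A sequence fixes the positions of all blocks and all marked coordinates. The input to each attempt is then a linear function of $z$ which depends *only on the previously accepted blocks*. The condition that its marked coordinate equals $1$ follows from the earlier conditions. Hence each part is a cell, defined by $z_i=1$ and at most $B_0+B_1$ further equations.

*The two kinds of cell.* If layer $J$ is accepted, the numbers of discarded blocks form some $\mathbf n\in\mathcal N$, and the cell is live.

Otherwise, let $W$ be the union of the pinned sets of the discarded attempts. Then $|W|\ge\lambda B_1$, and $W$ is disjoint from all accepted blocks. For each discarded attempt, compose its map $\Gamma$ with the linear map producing its input, and concatenate the results. This gives a linear map with at most $(1+\delta)|W|$ output bits, which depends only on seed bits outside $W$. Given these seed bits and the value of the map, the possible $w$ lie in the product of the sets $B$ of the discarded attempts. This product has at most $2^{\delta|W|}$ elements, so the cell is pinned on $W$. ∎

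### A.4 Proof of Proposition 3.9

We begin with two closure properties.

First, traceability is preserved if inputs or outputs are padded with zeros, or if a hash is applied to several input blocks with the same seed. In the latter case, use the cells of the block containing $z_i$.

Second, compose a $\lambda_1$-traceable hash with a $\lambda_2$-traceable one, using disjoint seeds of lengths $b_1$ and $b_2$. The result is traceable with parameter

$$
\frac{\min\{\lambda_1b_1,\lambda_2b_2\}}{b_1+b_2}.\tag{2}
$$

To see this, keep the pinned cells of the first hash. Subdivide each of its live cells by pulling back the partition of the second hash for the live coordinate. The pulled-back maps $\Gamma_v$ also depend on the first seed, which lies outside their set $W$. The numbers of cells at most multiply, and the numbers of equations add.

**Step 1: compression by a constant factor.** Let $u\ge u_0$, let $\mathbb F$ be the field with $2^u$ elements, and call its elements *symbols*. For $s\in\mathbb F^D$, consider

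$$
(y_0,y)\in\mathbb F\times\mathbb F^D\ \longmapsto\ y+y_0s\in\mathbb F^D.
$$

If the input is non-zero and the output is zero, then $y_0\ne0$ and $s=y/y_0$. The collision cell is therefore pinned on the whole seed, with $\Gamma$ the identity map on $(1+\delta)Du$ bits. Splitting its complement by the first non-zero output bit shows that this hash is $1$-traceable. Applied blockwise, it maps $n$ symbols to at most $\frac D{D+1}n+D$ symbols.

**Step 2: taking a square root of the length.** Fix a power of two $Q\ge4$, depending only on $D$, such that

$$
2^{Q/4}\ge\max\big\{(D+1)^2,\ e\,((D+1)Q+1)\big\}.
$$

Let $\phi\ge Q$ be a power of two. A chain of $J=(D+1)\phi$ hashes from Step 1 maps $2^\phi$ symbols to at most $2^\phi e^{-\phi}+D(D+1)\le(D+1)^2$ symbols. Apply Lemma 3.8 with $B_0=JDu$ and $B_1=(\phi/Q)Du$. Then

$$
|\mathcal N|=\binom{J+\phi/Q}{\phi/Q}\le\big(e\,((D+1)Q+1)\big)^{\phi/Q}\le2^{\phi/4}.
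$$

We obtain a hash $\mathsf S(\phi,u)$ from $2^\phi u$ bits to $2^{\phi/2}u$ bits. It has seed length $\kappa\phi u$ and is $\lambda_0$-traceable, where

$$
\kappa:=D(D+1+1/Q),\qquad\lambda_0:=\frac1{(D+1)Q+1}.
$$

**Step 3: iterating the square root.** Apply Lemma 3.8 to the chain $\mathsf S(\phi,u),\mathsf S(\phi/2,u),\dots,\mathsf S(Q,u)$, with $B_0=B_1=2\kappa\phi u$. There are at most $\log_2\phi$ layers, and each $n_j$ is at most $2\phi/Q<\phi$. Hence $|\mathcal N|\le2^{(\log_2\phi)^2}$. We obtain a $(\lambda_0/2)$-traceable hash $\mathsf L(\phi,u)$, with seed length $4\kappa\phi u$, from $2^\phi u$ bits to $2^{Q+(\log_2\phi)^2}u$ bits.

**Step 4: assembly.** Let $\phi_1:=\phi$. For $j=1,2,3$, let $\phi_{j+1}$ be the least power of two which is at least $Q+(\log_2\phi_j)^2$, and put $u_j:=u_0\phi/\phi_j$. For large $\phi$, we have $\phi_1\ge\phi_2\ge\phi_3$, so the $u_j$ are integers with $u_0=u_1\le u_2\le u_3$.

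We may therefore compose $\mathsf L(\phi_1,u_1)$, $\mathsf L(\phi_2,u_2)$ and $\mathsf L(\phi_3,u_3)$, in this order. Each has seed length $4\kappa u_0\phi$. The output has at most $2^{\phi_4}u_0\phi$ bits. Since $\phi_4=\mathcal O((\log\log\log\phi)^2)$, we have $2^{\phi_4}=o(\log\phi)$.

Finish with the cube hash, taking $k=\lfloor\frac12\log_2\phi\rfloor$ and $u=u_0\phi/2^k$. Its seed and output have $u_0\phi$ bits. It accepts $\frac{\delta k}2u_0\phi$ input bits, which is enough for large $\phi$. By (2), the proposition holds with

$$
\kappa':=12\kappa+1,\qquad\lambda:=\frac{\min\{2\kappa\lambda_0,\,1/2\}}{\kappa'}.\qquad∎
$$

### A.5 Proof of Theorem 3.2

**(i)** Choose $\delta$ so small that $\gamma(2+\delta/2)\le(\beta-2\delta)/2$, and take $\eta=1$. Use the cube hash with $u=k$ and $k$ large, so that $b=k2^k$ and $N=\delta k^22^{k-1}$. By Lemmata 3.5 and 3.7, each $\mathbf 1\{z_i=1\}h(z)$ has a

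$$
\big(2^{(2+\delta/2)b},\ 2^{-(\beta-2\delta)b/2}\big)\text{-factorisation}.
$$

Thus Lemma 3.3 applies. Given $K$, take the least $k$ with $N\ge\log_2K$. Then $N\le8\log_2K$ and $k\ge(\log\log K)/C$. The overhead is $2^{4b}=2^{8N/(\delta k)}\le K^{C/\log\log K}$.

**(ii)** Choose $\delta\le\beta/4$, and let $\lambda$ be given by Proposition 3.9. As $\lambda$ does not depend on $\eta$, we may now set $\eta:=\beta\lambda/8$. Take the hash of that proposition.

Live cells contain no collisions. Hence $\mathbf 1\{z_i=1\}h(z)$ is the sum, over the pinned cells $E$ of the partition, of

$$
\mathbb P_s\big((s,z)\in E,\ H_sz=0\big).
$$

Each of these events is a cell with at most $2b+1$ equations, pinned on a set of size at least $\lambda b$. Since $\ell\le2b$, Lemma 3.5 gives each term a $(2^{5b+1},2^{-\beta\lambda b/2})$-factorisation. There are at most $2^{\eta b}$ terms. For large $b$, the sum rule therefore yields a $(2^{6b},2^{-\beta\lambda b/4})$-factorisation.

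Lemma 3.3 now applies with $\gamma_0:=\beta\lambda/24$. Given $K$, let $\phi$ be the least power of two with $2^\phi\ge\log_2K$. Then $\phi\le2\log_2\log_2K$, and the overhead is $2^{4\kappa'u_0\phi}\le(\log K)^C$. ∎

## Appendix B. Regret Bounds

### B.1 A standard lower bound

**Lemma B.1.** *Let $0<\varepsilon\le1$ and $\theta_1,\dots,\theta_K\in\Theta$. Suppose that $\langle\theta_y|a\rangle=-\varepsilon w_y(a)$ on $\mathbb A$, where $w_y\ge0$, $\sum_yw_y\le1$, and each $w_y$ attains the value $1$. If $K\ge4T$, then $\mathscr R_T\ge\varepsilon T/2$.*

*Proof.* Fix an algorithm and put $W_y:=\sum_{t\le T}w_y(a_t)\in[0,T]$. Let $\mathbb P_0$ and $\mathbb P_y$ be the laws of the interaction under the parameters $0$ and $\theta_y$. Some $y$ has $\mathbb E_0W_y\le T/K\le1/4$. For this $y$,

$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_y)=\frac{\varepsilon^2}2\,\mathbb E_0\sum_{t\le T}w_y(a_t)^2\le\frac18.
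$$

By Pinsker's inequality, $\mathbb E_yW_y\le1/4+T/4\le T/2$. The regret under $\theta_y$ is $\varepsilon(T-\mathbb E_yW_y)$. ∎

To obtain one problem for all horizons, put $K_n:=2^{2^n}$. For all large $n$, take a $\gamma$-decomposition of $I_{K_n}$ from Theorem 3.2, and increase its overhead $\Lambda_n$ to at least $2^{n+1}$. The bounds of that theorem still hold, with a larger $C$, and

$$
\sum_n\Lambda_n^{-1}\le\frac12.\tag{3}
$$

For every large $T$, some $n$ satisfies $4T\le K_n\le16T^2$. Each of our lower bounds therefore follows once we build a single problem which satisfies the hypothesis of Lemma B.1 for every such $n$, with $K=K_n$ and a gap $\varepsilon_n\ge\Lambda_n^{-C}$.

### B.2 Proof of Theorem 4.1(b) and (c)

Choose $p\in\{p_X,q_X\}$ with $|1/p-1/2|=\beta(X)$. Let $p'$ be its conjugate exponent, and use the decompositions above with $r=\min\{p,p'\}$.

*One block.* Fix $n$ and write $\Lambda=\Lambda_n$. Let $Y_n$ be the $\ell_p$-sum of the spaces $L^p(\Omega_j)$. It is isometric to a finite-dimensional $\ell_p$ space. Define $\theta_y\in Y_n$ and $a_x\in Y_n^*$ by their components:

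$$
(\theta_y^j,\ a_x^j):=\begin{cases}(-\Lambda^{-3}g_y^j,\ \ \Lambda^{-1}f_x^j)&\text{if }p>2,\\[2pt](-\Lambda^{-2}M_j^{-\gamma}f_y^j,\ \ \Lambda^{-2}M_j^{\gamma}g_x^j)&\text{if }p<2.\end{cases}
$$

In both cases,

$$
\|\theta_y^j\|_p\le\Lambda^{-2}M_j^{-\gamma},\qquad\|a_x\|\le1,\qquad\langle\theta_y|a_x\rangle=-\Lambda^{-4}\mathbf 1\{x=y\}.
$$

For $m\ge1$, the summands with $M_j\le m/\Lambda^2$ have total dimension at most $m/\Lambda$. The other components of $\theta_y$ have total norm at most

$$
\Lambda\cdot\Lambda^{-2}\,(m/\Lambda^2)^{-\gamma}\le m^{-\gamma}.\tag{4}
$$

*Placing the blocks in $X$.* We use Mazur's construction of basic sequences. A closed subspace of finite codimension has the same type and cotype as $X$, so (F1) applies to it.

Starting from $X$ itself, suppose a subspace $X_n$ of finite codimension is given. Choose an isomorphism $U_n:Y_n\to E_n\subset X_n$ with $\|U_n\|\le1$ and $\|U_n^{-1}\|\le2$. Choose finitely many unit functionals which norm $\sum_{i\le n}E_i$ within a factor of $2$. Let $X_{n+1}$ be the intersection of $X_n$ with their kernels.

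Then $\|x\|\le2\|x+x'\|$ for all $x\in\sum_{i\le n}E_i$ and $x'\in X_{n+1}$. So the sum of all the $E_n$ is direct, and its coordinate projections $\Pi_n$ have norm at most $4$.

Let $\Theta$ consist of all the vectors $U_n\theta_y$. Let $\mathbb A$ consist of Hahn–Banach extensions of all the functionals $\frac18a_xU_n^{-1}\Pi_n$. Both sets lie in the unit balls. By (3) and (4), $d_m(\Theta)\le m^{-\gamma}$. Actions from one block vanish on the parameters of every other block, so Lemma B.1 applies with $\varepsilon_n=\Lambda_n^{-4}/8$. ∎

### B.3 Proof of Theorem 4.1(a)

*The logarithmic rate.* By regularity and a volume argument, $\Theta$ has an $\varepsilon$-net of size $K$ with $\log K=\mathcal O(\varepsilon^{-1/\gamma}\log(1/\varepsilon))$. Choose an $\varepsilon$-optimal action for each point of the net, and run UCB on these $K$ actions. For $K\le T$, the regret is $\mathcal O(\varepsilon T+\sqrt{KT\log T})$. Take $\varepsilon=(\log T)^{-\gamma/2}$, for which $K=T^{o(1)}$.

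*A Hilbertian representation.* Now let $0<\gamma'<\gamma-\bar\beta(X)$, and fix $\beta'\in(\bar\beta(X),\gamma-\gamma')$. Taking differences of successive approximations, write each $\theta\in\Theta$ as $\sum_{j\ge0}\theta_j$. Here $\|\theta_j\|\le C2^{-j\gamma}$, and $\theta_j$ lies in a subspace $E_j$ of dimension at most $2^{j+1}$ which does not depend on $\theta$.

Give $E_j$ a Euclidean norm with $\|x\|\le|x|\le C2^{j\beta'}\|x\|$. The restriction of $a\in\mathbb A$ to $E_j$ is represented by a vector $a_j$ with $|a_j|\le\|a\|$. In the Hilbert sum of the $E_j$, set

$$
\Psi(\theta):=(2^{j\gamma'}\theta_j)_j,\qquad\Phi(a):=(2^{-j\gamma'}a_j)_j.
$$

The inner product of these vectors is $\langle\theta|a\rangle$. For some constant $B$, both have norm at most $B$. Moreover, for every $n$ there is an orthogonal projection $P$ of rank at most $n$ with

$$
\sup_{a\in\mathbb A}\|(I-P)\Phi(a)\|\le\varepsilon:=Bn^{-\gamma'}.
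$$

*Phased elimination.* The algorithm is standard (Camilleri et al., 2021; Li and Scarlett, 2022). Take $n=\lceil T^{1/(2\gamma'+2)}\rceil$. Choose a $3\varepsilon$-net $F\subset\Phi(\mathbb A)$ with $\log|F|=\tilde{\mathcal O}(n)$. Put

$$
\rho:=\varepsilon^2/n,\qquad G:=n\log(1+B^2/\rho)+n=\tilde{\mathcal O}(n).
$$

Use phases of doubling length, beginning with length $\lceil G\rceil$ and with all of $F$ active. In a phase of length $k$, set $V_0=k\rho I$. At step $t$, play an active $\varphi_t$ maximising $\|\varphi\|_{V_{t-1}^{-1}}$, and set $V_t=V_{t-1}+\varphi_t\otimes\varphi_t$.

We have $\log\det(V_0^{-1}V_k)\le G$. Indeed, by Fischer's inequality it suffices to treat the ranges of $P$ and $I-P$ separately. The first contributes at most $n\log(1+B^2/\rho)$. The second contributes at most $\varepsilon^2/\rho=n$, by a trace bound.

Let $w$ be the largest value of $\|\varphi\|^2_{V_k^{-1}}$ over active $\varphi$. Each step multiplies the determinant by at least $1+w$. Hence $k\log(1+w)\le G$, and so $w\le2G/k$.

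At an active $\varphi$, the ridge estimate $V_k^{-1}\sum_tC_t\varphi_t$ has bias at most $B\sqrt{k\rho w}$. Given the earlier phases, its noise is Gaussian with variance at most $w$. So, with probability at least $1-1/T$, all errors in all completed phases are at most

$$
\Delta_k:=\sqrt{2G/k}\,\Big(B\sqrt{k\rho}+\sqrt{2\log(2T^2|F|)}\Big)=\tilde{\mathcal O}\big(\varepsilon+n/\sqrt k\big).
$$

After the phase, remove every point whose estimate exceeds the smallest one by more than $2\Delta_k$. On the above event, the best point of $F$ stays active, and all remaining points are within $4\Delta_k$ of it. Summing over phases gives

$$
\mathscr R_T=\tilde{\mathcal O}\big(n+\varepsilon T+n\sqrt T\big)=\tilde{\mathcal O}\Big(T^{\frac{\gamma'+2}{2\gamma'+2}}\Big).
$$

Running the argument with a slightly larger $\gamma'$ removes the logarithmic factors. ∎

## Appendix C. Hölder Costs

### C.1 Proof of Theorem 5.1(a)

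By Jackson's theorem, the widths of $\Theta_\alpha$ are $\mathcal O(n^{-\alpha/d})$ in the uniform norm, and hence in every $L^p(\mathbb T^d)$. Take $X=L^{r/(r-1)}(\mathbb T^d)$ if $r>1$, and $X=\mathcal C(\mathbb T^d)$ if $r=1$. Then $\mathscr P_r$ is bounded in $X^*$, and $\bar\beta(X)\le\beta$ by (F2) and (F3). Theorem 4.1(a) applies. ∎

### C.2 Proof of Theorem 5.1(b) and (c)

Put $\gamma=\alpha/d$, and take the decompositions of Appendix B.1. Fix $\psi\in\mathcal C_c^\infty((0,1)^d)$ which equals $+1$ on one cube and $-1$ on another, both of volume $\upsilon>0$.

Assign to each term $j$ of the $n$-th decomposition a cube of side $\Lambda_n^{-2}$. By (3), the sides of all these cubes sum to at most $1/2$. We may therefore place them in $[0,1/2]^d$ with disjoint interiors.

*One term.* Fix $n$ and write $\Lambda=\Lambda_n$. Divide the $j$-th cube into $\lceil M_j^{1/d}\rceil^d$ equal subcubes. Their side $l_j$ satisfies

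$$
\tfrac12\Lambda^{-2}M_j^{-1/d}\le l_j\le M_j^{-1/d}.
$$

Give each $\omega\in\Omega_j$ its own subcube. Let $\psi_\omega$ be the rescaled copy of $\psi$ on it, and let $B_\omega^\pm$ be the rescaled cubes on which $\psi_\omega=\pm1$. Writing $(\cdot)_\pm$ for the positive and negative parts, define

$$
c_y^j:=\sum_\omega g_y^j(\omega)\,\psi_\omega,\qquad\sigma_x^j:=\sum_\omega\Big(f_x^j(\omega)_+\mathbf 1_{B_\omega^+}+f_x^j(\omega)_-\mathbf 1_{B_\omega^-}\Big).
$$

Then $\sigma_x^j\ge0$, and $\|\sigma_x^j\|_{L^r}\le1$ because $l_j^dM_j\le1$. Furthermore,

$$
\int c_y^j\,\sigma_x^j\,\mathrm d\varrho=\kappa_jP_j(x,y),\qquad\kappa_j:=\upsilon\,l_j^dM_j\ge\upsilon\,2^{-d}\Lambda^{-2d}.
$$

The bumps have disjoint supports, so

$$
\|c_y^j\|_{\mathcal C^\alpha}\le C\,l_j^{-\alpha}\,\|g_y^j\|_\infty\le C\Lambda^{1+2\alpha}.
$$

This is where the decay $M_j^{-\gamma}$ is used: it makes the bound independent of $M_j$.

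*Costs and actions.* Set

$$
\sigma_x:=\Lambda^{-1}\sum_j\sigma_x^j,\qquad c_{n,y}:=-\varepsilon_n\Lambda\sum_j\kappa_j^{-1}c_y^j,\qquad\varepsilon_n:=\frac{\Lambda^{-(2d+2\alpha+3)}}{C}.
$$

For $C$ large enough, $c_{n,y}\in\Theta_\alpha$. The function $\sigma_x$ has $L^r$ norm, and hence mass, at most $1$. Complete it to a probability measure $\pi_{n,x}$ by spreading the missing mass uniformly over $(1/2,1)\times\mathbb T^{d-1}$, where all our costs vanish. The added density is at most $2$, so $\pi_{n,x}\in\mathscr P_r$. By construction,

$$
\int c_{n,y}\,\mathrm d\pi_{n',x}=-\varepsilon_n\,\mathbf 1\{n=n',\ x=y\}.
$$

Let $\mathbb A$ be the weakly closed convex hull of all the $\pi_{n,x}$. It is weakly compact, and it lies in $\mathscr P_r$ because that set is convex and weakly closed. The maps $w_y(\pi):=-\varepsilon_n^{-1}\int c_{n,y}\,\mathrm d\pi$ are affine and weakly continuous. The inequalities $w_y\ge0$ and $\sum_yw_y\le1$ therefore extend to all of $\mathbb A$. Lemma B.1 applies for every $n$, which completes the proof. ∎
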